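\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ep}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exap}{Example}[section]

\begin{document}

\title{A necessary and sufficient condition in the limit theorem for martingale arrays with stationary and nonstationary components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang (2026) showed that martingale transforms with stationary and nonstationary components converge to a stochastic integral plus a mixed normal term. His theorem requires the nonstationary limit to be continuous and adapted to a Brownian motion that comes from conditionally orthogonal martingale differences. We replace this requirement by one that is necessary and sufficient: the discrete Clark--Ocone coefficients of the array must not oscillate in time. For regressors driven by noise with asymptotically independent increments, the condition reduces to a one-step criterion, which always holds for iid innovations, whatever their tails. We also show that a limit law guarantees the conclusion for every array if and only if it has the predictable representation property. The results are applied to cointegrating regression, including a case in which the condition fails and the limit changes.
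\end{abstract}

\section{Introduction}

Consider martingale differences $\ep_{nj}$ with unit conditional variances and predictable arrays $x_{nj}$ and $u_{nj}$. Suppose that $n^{-1/2}\sum_{j\le nt}\ep_{nj}$ and $x_{n,[nt]}$ converge jointly to a Brownian motion $B$ and a process $X$. Suppose also that, for fixed $x$, the averages of $H(x,u_{nj})$ and $H^2(x,u_{nj})$ tend to $\widetilde H(x)$ and $\widehat H^2(x)$. We ask exactly when
\begin{equation}\label{wang}
\frac1{\sqrt n}\sum_{j=1}^nH(x_{nj},u_{nj})\ep_{nj}\ \to_D\ \int_0^1\widetilde H(X_t)\,dB_t+\Big(\int_0^1(\widehat H^2-\widetilde H^2)(X_t)\,dt\Big)^{1/2}\mathcal N,
\end{equation}
with $\mathcal N$ standard normal and independent of $(B,X)$. Such sums are the scores of regressions that contain both integrated and stationary covariates.

Something more must be assumed, as Example \ref{ex1} shows. Theorem 2.1 of \citet{W26} gives (\ref{wang}) when $X$ is continuous and adapted to a Brownian motion $(B,B_1)$, where $B_1$ is the limit of martingales whose differences are conditionally orthogonal to $\ep_{nj}$. This excludes regressors with stable limits and some diffusions. It also leaves open what the orthogonality is needed for.

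The related literature likewise gives sufficient conditions. Without $u_{nj}$, (\ref{wang}) follows from \citet{KP}, and a limit of this type appears for threshold models in \citet{CH}. \citet{W14} and \citet{RV} obtain mixed normal limits when the conditional variance converges in distribution to a functional of a Brownian motion that is asymptotically orthogonal to the martingale. \citet{J97} obtains a stochastic integral plus a conditionally Gaussian martingale for discretizations of one fixed filtration, with brackets that converge in probability. In that setting \citet{Br} allows discontinuous limits, assuming a martingale representation property.

This paper gives the exact condition. Theorem \ref{main} states that (\ref{wang}) holds for the whole class of pairs $(H,u)$, with time allowed as an argument of $H$, if and only if the coefficients $\sqrt n\,\E(F_n\ep_{nj}\mid\F_{n,j-1})$ of bounded continuous functionals $F_n$ of the array do not oscillate in $j$. In that case the convergence is automatically functional, multivariate and joint with $(B,X)$. No auxiliary martingale appears, and $X$ may be any c\`adl\`ag process in a Polish space. Theorem \ref{onestep} turns the condition into a criterion on a single step of the array. Theorem \ref{prp} determines the laws of $(B,X)$ for which no condition on the array is needed, and gives the modified limit in some cases where the condition fails. Section 3 treats a regression model and Section 4 contains the proofs.

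All processes are indexed by $[0,1]$. The symbol $\Rightarrow$ denotes weak convergence in a product of Skorohod spaces or other Polish spaces, $|\cdot|$ is the Euclidean norm, and a prime denotes transposition. An array $a_{nj}$ is \emph{predictable} if $a_{nj}$ is $\F_{n,j-1}$-measurable. Filtrations of limit processes are completed and right-continuous. ``A function of $Z$'' means a measurable function of the whole path, up to null sets.

\section{Main results}

For each $n$, let $\F_{n0}\subseteq\dots\subseteq\F_{nn}$ be $\sigma$-fields, with $\F_{n0}$ not necessarily trivial. Let $\ep_{nj}$ be martingale differences with $\E(\ep_{nj}^2\mid\F_{n,j-1})=1$, and let $x_{nj}$, $1\le j\le n+1$, be predictable with values in a Polish space $\mathcal X$. Put
\[
B_n(t)=\frac1{\sqrt n}\sum_{j\le nt}\ep_{nj},\qquad X_n(t)=x_{n,[nt]+1},\qquad z_{nj}=(j/n,x_{nj}).
\]

\begin{assump}\label{a1}
$(B_n,X_n)\Rightarrow(B,X)$, where $B$ is a standard Brownian motion and $X$ is c\`adl\`ag with $X_1=X_{1-}$ a.s.
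\end{assump}

Write $Z_t=(t,X_t)$, and let $u_{nj}$ be predictable with values in any measurable space. We call a measurable function $G(z,y)$ \emph{regular with mean $\bar G$} if there is a closed set $\Gamma\subset[0,1]\times\mathcal X$ with $\int_0^1P(Z_t\in\Gamma)dt=0$ such that the following hold, the suprema being assumed measurable.
\begin{itemize}
\item[(G1)] For each compact $K$, the variables $\sup_{z\in K}|G(z,u_{nj})|$ are uniformly integrable.
\item[(G2)] For each compact $K$ disjoint from $\Gamma$, the modulus of continuity $\omega_K(\delta,y)$ of $G(\cdot,y)$ on $K$ satisfies $\lim_{\delta\to0}\limsup_nn^{-1}\sum_j\E[1\wedge\omega_K(\delta,u_{nj})]=0$.
\item[(G3)] $n^{-1}\sum_{j\le nt}G(z,u_{nj})\to_Pt\,\bar G(z)$ for all $z\notin\Gamma$ and $t\le1$.
\end{itemize}

\begin{assump}\label{a2}
$H$ and $H^2$ are regular, with means $\widetilde H$ and $\widehat H^2$.
\end{assump}

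We also treat multipliers without this structure. A predictable $\R^q$-valued array $h_{nj}$ is \emph{admissible} if
\begin{equation}\label{ui}
\lim_{A\to\infty}\limsup_nP\Big(\frac1n\sum_{j=1}^n|h_{nj}|^2I(|h_{nj}|>A)>\delta\Big)=0\quad\text{for all }\delta>0,
\end{equation}
and, for some processes $r$ and $v$ that are functions of $(B,X)$,
\begin{equation}\label{adm}
\Big(B_n,\ X_n,\ \frac1n\sum_{j\le n\cdot}h_{nj},\ \frac1n\sum_{j\le n\cdot}h_{nj}h_{nj}'\Big)\Rightarrow\Big(B,\ X,\ \int_0^\cdot r_tdt,\ \int_0^\cdot v_tdt\Big).
\end{equation}

Finally, an array $a_{nj}$ is \emph{non-oscillating} if, for all positive integers $k_n=o(n)$,
\[
\frac1n\sum_{j=k_n+1}^n|a_{nj}-a_{n,j-k_n}|\to_P0.
\]
For a square integrable variable $F$, its discrete Clark--Ocone coefficients are
\[
\psi_{nj}(F)=\sqrt n\,\E(F\ep_{nj}\mid\F_{n,j-1}),\qquad 1\le j\le n.
\]

\medskip\noindent\textbf{Condition C.} \emph{For every bounded continuous real function $f$, the array $\psi_{nj}(f(B_n,X_n))$ is non-oscillating.}

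\begin{thm}\label{main}
Under Assumption \ref{a1}, the following are equivalent.
\begin{itemize}
\item[(i)] Condition C holds.
\item[(ii)] For every admissible array,
\[
\Big(B_n,\ X_n,\ \frac1{\sqrt n}\sum_{j\le n\cdot}h_{nj}\ep_{nj}\Big)\Rightarrow\Big(B,\ X,\ \int_0^\cdot r_tdB_t+\int_0^\cdot(v_t-r_tr_t')^{1/2}dW_t\Big),
\]
where $W$ is a $q$-dimensional standard Brownian motion independent of $(B,X)$.
\item[(iii)] For every $(H,u)$ satisfying Assumption \ref{a2},
\begin{equation}\label{concl}
\frac1{\sqrt n}\sum_{j=1}^nH(z_{nj},u_{nj})\ep_{nj}\to_D\int_0^1\widetilde H(Z_t)dB_t+\Big(\int_0^1(\widehat H^2-\widetilde H^2)(Z_t)dt\Big)^{1/2}\mathcal N,
\end{equation}
where $\mathcal N$ is standard normal and independent of $(B,X)$.
\item[(iv)] The convergence (\ref{concl}) holds whenever $H(z,y)=g(z)+y$ with $g$ bounded and continuous, and $u_{nj}\in\{-1,1\}$ is predictable with $\max_k|\sum_{j\le k}u_{nj}|\le c_n$ for constants $c_n=o(n)$.
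\end{itemize}
\end{thm}

\begin{rem}\label{rem1}
Assumption \ref{a2} corresponds to Assumptions 2.2 and 2.3 of \citet{W26}. Condition (G3) follows from his block averaging by summing over the blocks. The pairs in (iv) satisfy his assumptions, with $j/n$ as a coordinate of the regressor and blocks of length $\lceil\sqrt{nc_n}\,\rceil$. So the necessity of Condition C does not come from enlarging the class.

We have made explicit two requirements that his argument needs as well. The process must spend zero time at the discontinuities: otherwise take $x_{nj}=1/n$ and $H=I(x>0)$. Some equicontinuity such as (G2) is also needed: otherwise take $x_{nj}=1/n$, $u_{nj}=n$ and $H=|xy|e^{-|xy|}$. For stationary ergodic $u_j$, Assumption \ref{a2} holds as soon as $H(\cdot,y)$ is continuous off $\Gamma$ and $\E\sup_{z\in K}H^2(z,u_1)<\infty$ for compact $K$.
\end{rem}

\begin{rem}
The convergence of discrete integrands such as $\psi_{nj}$ has been studied by \citet{BDM}, \citet{BP} and \citet{PPS}. Condition C does not ask for a limit, for convergence of the filtrations, or for compactness in $L^2$. It is a condition for the whole class of multipliers, and one particular pair $(H,u)$ may satisfy (\ref{concl}) without it.
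\end{rem}

We next make Condition C explicit when $X$ is driven by a noise. Let $\xi_{nj}$ be $\F_{nj}$-measurable random vectors of fixed dimension, put $L_n(t)=\sum_{j\le nt}\xi_{nj}$, and define
\[
\varphi_{nj}(\theta)=\E(e^{i\theta'\xi_{nj}}\mid\F_{n,j-1}),\qquad\gamma_{nj}(\theta)=\sqrt n\,\E(\ep_{nj}e^{i\theta'\xi_{nj}}\mid\F_{n,j-1}).
\]
Let $\zeta_n$ be an $\F_{n0}$-measurable element of a Polish space. It may contain exogenous variables, or the past innovations of a long memory regressor.

\begin{assump}\label{a3}
(a) $(B_n,X_n,L_n,\zeta_n)\Rightarrow(B,X,L,\zeta)$, and $(B,X)$ is a function of $(L,\zeta)$.

(b) For each $\theta$, $\sup_t|\prod_{j\le nt}\varphi_{nj}(\theta)-\Phi_t(\theta)|\to_P0$, where $t\mapsto\Phi_t(\theta)$ is nonrandom, continuous and never zero.
\end{assump}

\begin{thm}\label{onestep}
Let Assumptions \ref{a1} and \ref{a3} hold. If $\gamma_{nj}(\theta)$ is non-oscillating for every $\theta$, then Condition C holds. The converse is true when $L$ is a function of $(B,X)$.
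\end{thm}

\begin{cor}\label{cor}
Let Assumptions \ref{a1} and \ref{a3}(a) hold.
\begin{itemize}
\item[(a)] If $(\ep_{nj},\xi_{nj})$ is independent of $\F_{n,j-1}$ and its law does not depend on $j$, then Condition C holds.
\item[(b)] Let $\xi_{nj}=\eta_{nj}/\sqrt n$ be martingale differences such that, for a constant matrix $\Sigma$ and all $t\le 1$ and $\delta>0$,
\[
\sum_{j\le nt}\E(\xi_{nj}\xi_{nj}'\mid\F_{n,j-1})\to_Pt\Sigma,\qquad\sum_{j\le n}\E\big(|\xi_{nj}|^2I(|\xi_{nj}|>\delta)\mid\F_{n,j-1}\big)\to_P0.
\]
If $\rho_{nj}=\E(\ep_{nj}\eta_{nj}\mid\F_{n,j-1})$ is non-oscillating, then Condition C holds. The converse is true when $L$ is a function of $(B,X)$.
\end{itemize}
\end{cor}

Part (a) needs no moments of $\xi_{nj}$ and allows any dependence between $\xi_{nj}$ and $\ep_{nj}$. Part (b) explains Wang's orthogonality condition, which makes $\rho_{nj}$ constant. A stationary ergodic sequence $\rho_j$ is non-oscillating only if it is constant, as one sees by taking $k_n=1$. Zero unconditional correlation is therefore not enough.

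\begin{exap}\label{ex1}
Let $\ep_j$ be iid $N(0,1)$, $u_j=\sgn\ep_{j-1}$ and $x_{nj}=n^{-1/2}\sum_{1\le i<j}u_i\ep_i$. Then $B$ and $X$ are independent Brownian motions. For $H(x,y)=xy$, the right side of (\ref{wang}) is mixed normal. The left side equals $\frac12\big(X_n(1)^2-n^{-1}\sum_j\ep_j^2\big)$ and converges to $\frac12(X_1^2-1)$, which is bounded below.
\end{exap}

Our last result of this section covers such cases and allows general martingales. Let $\eta_{nj}\in\R^d$ and $y_{nj}\in\R^q$ be adapted, with zero conditional means and finite conditional second moments. Put $U_n(t)=n^{-1/2}\sum_{j\le nt}\eta_{nj}$, $S_n(t)=\sum_{j\le nt}y_{nj}$ and
\[
R_n(t)=\frac1{\sqrt n}\sum_{j\le nt}\E(y_{nj}\eta_{nj}'\mid\F_{n,j-1}),\qquad V_n(t)=\sum_{j\le nt}\E(y_{nj}y_{nj}'\mid\F_{n,j-1}).
\]

\begin{assump}\label{a4}
(a) $\sup_nn^{-1}\sum_j\E|\eta_{nj}|^2<\infty$.

(b) $\sum_j\E\big(|y_{nj}|^2I(|y_{nj}|>\delta)\mid\F_{n,j-1}\big)\to_P0$ for all $\delta>0$.

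(c) $(U_n,X_n,R_n,V_n)\Rightarrow(U,X,R,V)$, where $U$ is a standard Brownian motion, and $R$ and $V$ have continuous paths and are functions of $(U,X)$.
\end{assump}

Under this assumption $U$ is a Brownian motion in the filtration of $(U,X,R,V)$, and $R_t=\int_0^tr_sds$ for a predictable process $r$; see Lemma \ref{lim} and its proof. Let $\mathcal H$ be the filtration of $(U,X)$. We say that $(U,X)$ has the \emph{predictable representation property} (PRP) if every $F\in L^2(\mathcal H_1)$ equals $\E(F\mid\mathcal H_0)+\int_0^1\phi_t'dU_t$ for a square integrable $\mathcal H$-predictable process $\phi$.

\begin{thm}\label{prp}
(a) Let Assumption \ref{a4} hold, together with one of the following:
\begin{itemize}
\item[(P1)] $(U,X)$ has the PRP;
\item[(P2)] $X_n(t)=(\zeta_n,J_n(t))$, where $L_n=(U_n,J_n)$ satisfies Assumption \ref{a3}(b), its limit $(U,J)$ is a L\'evy process, and $J$ has no Gaussian component.
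\end{itemize}
Then
\begin{equation}\label{gen}
(U_n,X_n,S_n)\Rightarrow\Big(U,\ X,\ \int_0^\cdot r_tdU_t+M\Big),
\end{equation}
where, given $(U,X)$, $M$ is a continuous centred Gaussian process with independent increments and covariance $V_t-\int_0^tr_sr_s'ds$.

(b) Let $X$ be c\`adl\`ag with $X_1=X_{1-}$, let $U$ be a standard Brownian motion in the filtration of $(U,X)$, and suppose that the PRP fails. Then there is an array with this limit that satisfies Assumption \ref{a4} but not (\ref{gen}). In it, the first coordinates $\ep_{nj}$ of $\eta_{nj}$ are iid $N(0,1)$ and conditionally orthogonal to the other coordinates, and $y_{nj}=(-1)^j\ep_{nj}/\sqrt n$.

(c) Fix a law of $(B,X)$ that can occur in Assumption \ref{a1}. The statements of Theorem \ref{main} hold for every array with this limit if and only if $(B,X)$ has the PRP.
\end{thm}

\begin{rem}
Wang's theorem, read as in Remark \ref{rem1}, is the case of (P1) in which $U=(B,B_1)$, $X$ is continuous and adapted to $U$, and $r_t=(\widetilde H(X_t),0)$. In particular, his hypotheses imply Condition C. A moment bound such as Assumption \ref{a4}(a) is implicit in his use of the martingale central limit theorem, and cannot simply be omitted. Indeed, multiplying the auxiliary differences by $1-n^2I_{nj}$, with independent indicators $I_{nj}$ of mean $n^{-2}$, makes them conditionally orthogonal to $\ep_{nj}$ without changing their limit, even in Example \ref{ex1}.

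Part (a) is a counterpart, for brackets that converge only in distribution, of the theorem of \citet{J97}, and it uses his idea of testing against all martingales of the environment. See \citet{VY} for related uses of the PRP. The new point is that (P1) is the weakest possible hypothesis on the limit law.
\end{rem}

\begin{exap}\label{ex2}
A regressor that lingers at a lower bound, such as a nominal interest rate, leads to sticky Brownian motion:
\[
dX_t=I(X_t>0)\,dB_t+\mu I(X_t=0)\,dt,\qquad X\ge0,\quad X_0=0,\quad\mu>0.
\]
The law of $(B,X)$ is unique, but $X$ is not a function of $B$ \citep{Wa97,EP}. Uniqueness gives the PRP. Otherwise the martingale $N$ of Section \ref{sprp} would produce a second solution law, with density $1+N_1$. Thus (\ref{concl}) holds for every array with this limit. On the other hand, the filtration of $(B,X)$ cannot be immersed in a Brownian filtration \citep{Wa99}. So no choice of $B_1$ meets Wang's assumption, although $X$ is continuous.
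\end{exap}

\section{A regression application}

Consider the model
\[
Y_{nj}=\beta_0'f(x_{nj},w_j)+\sigma_j\ep_{nj},\qquad j=1,\dots,n,
\]
where $x_{nj}$ is a normalized nonstationary vector, $w_j$ collects stationary covariates such as lagged differences, and $f$ is a known $\R^q$-valued function. When the coordinates of $f$ are homogeneous in $x$, normalizing the regressor only rescales the coefficients. Let $\widehat\beta_n$ be the least squares estimator.

\begin{assump}\label{a5}
$(w_j,\sigma_j)$ is predictable, stationary and ergodic; $f(\cdot,w)$ is continuous; and $\E\sup_{|x|\le A}|f(x,w_1)|^2(1+\sigma_1^2)<\infty$ for all $A$. With $\lambda(x)=\E f(x,w_1)f(x,w_1)'$, the matrix $\Lambda=\int_0^1\lambda(X_t)dt$ is a.s.\ nonsingular.
\end{assump}

\begin{thm}\label{reg}
Let Assumptions \ref{a1} and \ref{a5} hold, and put $v(x)=\E\,\sigma_1^2f(x,w_1)f(x,w_1)'$. Then
\[
\sqrt n(\widehat\beta_n-\beta_0)\to_D\Lambda^{-1}\Big[\int_0^1r(X_t)dU_t+\Big(\int_0^1(v-rr')(X_t)dt\Big)^{1/2}\mathcal N_q\Big],
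\]
with $\mathcal N_q$ a standard normal vector independent of $(U,X)$, in each of the following cases.
\begin{itemize}
\item[(a)] Condition C holds, $U=B$ and $r(x)=\E\,\sigma_1f(x,w_1)$.
\item[(b)] $x_{nj}=n^{-1/2}C\sum_{i<j}\eta_i$ for a constant matrix $C$ and martingale differences $\eta_j$ with first coordinate $\ep_j=\ep_{nj}$ and $\E\eta_1\eta_1'=I$. The variables $\rho_j=\E(\ep_j\eta_j\mid\F_{n,j-1})$ do not depend on $n$, and $(w_j,\sigma_j,\eta_j,\rho_j)$ is stationary and ergodic. Here $U$ is the limit of $U_n$, $X=CU$ and $r(x)=\E\,\sigma_1f(x,w_1)\rho_1'$.
\end{itemize}
\end{thm}

\begin{rem}
Case (a) includes Example \ref{ex2}. It also includes $x_{nj}=a_n^{-1}\sum_{i<j}\nu_i$ with an $\alpha$-stable limit, $0<\alpha<2$, when $(\ep_j,\nu_j)$ is any iid sequence generating the filtration. Joint convergence then holds by \citet{RG}, and Corollary \ref{cor}(a) applies. Case (b) allows regressor innovations whose conditional correlation with the errors varies. The coordinates of $r$ after the first then give stochastic integrals that are absent from (\ref{wang}).
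\end{rem}

\section{Proofs}

We prove the theorems first. Three lemmas are stated in Section \ref{smain} and proved in Sections \ref{s1}--\ref{s3}. The following elementary facts are used throughout.

If a statistic converges jointly with $(U_n,X_n)$ to a function of $(U,X)$, it can be appended to any convergent vector containing $(U_n,X_n)$, because every limit point satisfies the same functional relation.

By the conditional Cauchy--Schwarz inequality, applied to the differences of $\E(F\mid\F_{nj})$,
\begin{equation}\label{bessel}
\frac1n\sum_{j=1}^n\E|\psi_{nj}(F)|^2\le\E|F|^2.
\end{equation}

We identify an array $a_{nj}$ with the function $a_n(t)=a_{n,\lceil nt\rceil}$, and write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1[0,1]$ and $L^2[0,1]$. If $a_n$ converges in distribution in $L^1[0,1]$, it is non-oscillating, since translations are equicontinuous on compact sets. Let $\mathcal A_p$ replace a function by its averages over $p$ equal subintervals of $[0,1]$. Then
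\begin{equation}\label{block}
\|a_n-\mathcal A_pa_n\|_1\le2p\int_0^{1/p}\!\!\int_s^1|a_n(t)-a_n(t-s)|\,dt\,ds\le2\max_{k\le n/p+1}\frac1n\sum_{j>k}|a_{nj}-a_{n,j-k}|,
\end{equation}
because the inner integral is affine in $s$ between consecutive multiples of $1/n$.

\subsection{Proof of Theorem \ref{main}}\label{smain}

\begin{lem}\label{avg}
Under Assumption \ref{a1}, if $G$ is regular with mean $\bar G$, then $n^{-1}\sum_{j\le n\cdot}G(z_{nj},u_{nj})\Rightarrow\int_0^\cdot\bar G(Z_t)dt$ jointly with $(B_n,X_n)$.
\end{lem}

\begin{lem}\label{lind}
Under Assumption \ref{a1}, if $h$ is admissible, then Assumption \ref{a4} holds with $\eta_{nj}=\ep_{nj}$ and $y_{nj}=h_{nj}\ep_{nj}/\sqrt n$.
\end{lem}

\begin{lem}\label{lim}
Let Assumption \ref{a4} hold.
\begin{itemize}
\item[(a)] Let $\chi_K(x)=1\wedge(K+1-x)_+$. The array $\chi_K(\tr V_n(j/n))\,y_{nj}$ satisfies Assumption \ref{a4} and the restriction
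\begin{center}
{\bf R}: $\tr V_n(1)$ is bounded by a constant not depending on $n$.
\end{center}
If (\ref{gen}) holds for this array for every $K$, then it holds for $y_{nj}$. In the setting of Lemma \ref{lind}, the truncation preserves admissibility.
\item[(b)] Under {\bf R}, the sequence $(U_n,X_n,R_n,V_n,S_n)$ is tight. Let $(U,X,R,V,S)$ be a limit point and $\G$ its filtration. Then $U$ is a $\G$-Brownian motion and $R=\int_0^\cdot r_tdt$ with $r$ predictable. The process $M=S-\int_0^\cdot r_tdU_t$ is a continuous square integrable $\G$-martingale with $\langle M,U\rangle=0$ and $\langle M\rangle=V-\int_0^\cdot r_tr_t'dt$.
\item[(c)] Under {\bf R}, (\ref{gen}) holds if every limit point satisfies
\begin{equation}\label{key}
\E\big[FY(M_t-M_s)\big]=0
\end{equation}
for all $s<t$, all bounded $\G_s$-measurable $Y$, and all $F$ in a set whose linear span is dense in $L^2(\sigma(U,X))$.
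\end{itemize}
\end{lem}

\paragraph{(i) implies (ii).} By Lemmas \ref{lind} and \ref{lim}, we may assume {\bf R}, pass to a convergent subsequence, and verify (\ref{key}) for $F=f(B,X)$ with $f$ continuous and $|f|\le1$. Put $F_n=f(B_n,X_n)$, $\psi_{nj}=\psi_{nj}(F_n)$ and $\Psi_n(t)=\int_0^t\psi_n$.

By (\ref{bessel}), the H\"older norms of order $1/2$ of $\Psi_n$ are bounded in $L^2$, so $\Psi_n$ is tight in $C[0,1]$. Along a further subsequence it converges jointly with the other processes. By lower semicontinuity, its limit has the form $\int_0^\cdot\psi$ with $\E\|\psi\|_2^2\le1$.

Again by (\ref{bessel}), the convergence in Condition C holds in mean. As it holds for every sequence $k_n=o(n)$, a diagonal argument and (\ref{block}) give
\begin{equation}\label{compact}
\lim_{p\to\infty}\limsup_n\E\|\psi_n-\mathcal A_p\psi_n\|_1=0.
\end{equation}

Let $Y$, with $|Y|\le1$, be a continuous function of the values of $(B,X,R,V,S)$ at finitely many times in $[0,s]$, none of them a fixed discontinuity of $X$. Let $Y_n$ be the same function of the $n$th processes. It is $\F_{n,[ns]}$-measurable, so conditioning term by term gives
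\begin{equation}\label{dual}
\E\big[F_nY_n(S_n(t)-S_n(s))\big]=\E\Big[Y_n\int_{[ns]/n}^{[nt]/n}h_n\psi_n\Big].
\end{equation}
The left side converges to $\E[FY(S_t-S_s)]$, as $S_n$ is bounded in $L^2$. Replacing $\psi_n$ by $\mathcal A_p\psi_n$ changes the right side by at most
\[
A\,\E\|\psi_n-\mathcal A_p\psi_n\|_1+2\Big(\E\int_0^1|h_n|^2I(|h_n|>A)\Big)^{1/2}.
\]
By (\ref{compact}), (\ref{ui}) and {\bf R}, this tends to zero when $n$, $p$ and $A$ tend to infinity in that order. For fixed $p$, the integral of $h_n\mathcal A_p\psi_n$ is, up to $o_P(1)$, a finite linear combination of products of increments of $\Psi_n$ and $R_n$. It is bounded in $L^2$, and converges jointly with $Y_n$ to $\int_s^tr\,\mathcal A_p\psi$. Letting $p\to\infty$, we obtain
\begin{equation}\label{two}
\E[FY(S_t-S_s)]=\E\Big[Y\int_s^tr\psi\Big],\qquad\E[FY(B_t-B_s)]=\E\Big[Y\int_s^t\psi\Big].
\end{equation}
The second identity is the same calculation with $h_{nj}=1$. By a monotone class argument and continuity in $s$, both hold for all bounded $\G_s$-measurable $Y$.

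The It\^o isometry extends the second identity to $\E[F\int_0^1\phi\,dB]=\E\int_0^1\phi\psi$ for every square integrable $\G$-predictable $\phi$. Take $\phi=YI_{(s,t]}\,r$ and subtract from the first identity. This gives (\ref{key}). The further subsequence depended on $f$, but (\ref{key}) involves only the law of $(B,X,R,V,S)$, so it holds for all $f$.

\paragraph{(ii) implies (iii), and (iii) implies (iv).} Let $h_{nj}=H(z_{nj},u_{nj})$. Lemma \ref{avg} gives (\ref{adm}) with $r_t=\widetilde H(Z_t)$ and $v_t=\widehat H^2(Z_t)$. Since $X_n$ is tight, all the $z_{nj}$ lie in one compact set with probability arbitrarily close to one, so (G1) gives (\ref{ui}). Thus $h$ is admissible and (iii) follows. The pairs in (iv) satisfy Assumption \ref{a2} with $\widetilde H=g$ and $\widehat H^2=g^2+1$.

\paragraph{(iv) implies (i).} Keep the notation $F_n$ and $\psi_{nj}$, with $|f|\le1$.

\emph{Step 1: for $u_{nj}$ as in (iv), the sum $T_n=n^{-1/2}\sum_ju_{nj}\ep_{nj}$ satisfies $\E F_nT_n\to0$.}

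We have $\E T_n^2=1$. Take any subsequence along which $(B_n,X_n,T_n)\Rightarrow(B,X,T)$. For bounded continuous $g$, the array $g(z_{nj})$ is admissible with $v=r^2$, so $M=0$ in Lemma \ref{lim}(b). Hence $n^{-1/2}\sum_jg(z_{nj})\ep_{nj}$ converges, jointly with $(B_n,X_n,T_n)$, to $\mathcal I(g)=\int_0^1g(Z_t)dB_t$. By (iv), $\mathcal I(g)+T$ has the law of $\mathcal I(g)+\mathcal N$. Applying this to $g/a$ gives
\[
\E e^{i\mathcal I(g)+iaT}=e^{-a^2/2}\,\E e^{i\mathcal I(g)},\qquad a\ne0.
\]
As $\mathcal I$ is linear, $T$ is standard normal and independent of the completed $\sigma$-field generated by all the $\mathcal I(g)$.

By approximation in $L^2$, the variable $\int_0^tg(X_s)dB_s$ is measurable for this $\sigma$-field, for every $t$ and every bounded continuous $g$ on $\mathcal X$. So are $B$ and the covariations $\int_0^tg(X_s)ds$. So is $X$, by right continuity and $X_1=X_{1-}$. Therefore $T$ is independent of $(B,X)$, and $\E F_nT_n\to\E F\,\E T=0$.

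\emph{Step 2: a multiplier that detects oscillation.} Fix $k=k_n=o(n)$. Drop the index $n$, set $\psi_j=0$ for $j\le0$, and define
\[
w_j=\tfrac12(\tanh\psi_j-\tanh\psi_{j-k}).
\]
This array is predictable, $|w_j|\le1$, and $|\sum_{j\le l}w_j|\le k/2$ for all $l$, by telescoping. We use strict convexity, as in the familiar passage from weak to strong convergence. Put
\[
D(a,b)=\log\cosh a-\log\cosh b-(a-b)\tanh b\ge0,\qquad\ell(a)=D(0,a)\ge0.
\]
Direct calculation gives $a(\tanh a-\tanh b)=\ell(a)-\ell(b)+D(a,b)$. Since $\ell(0)=0$, the terms in $\ell$ telescope to a nonnegative sum, and
\begin{equation}\label{convex}
\sum_{j=1}^nw_j\psi_j\ge\frac12\sum_{j=1}^nD(\psi_j,\psi_{j-k}).
\end{equation}

\emph{Step 3: rounding to signs.} The averages of $w_j^2$ need not converge, so we replace $w_j$ by signs. To do this without enlarging the filtration we use the systematic sampling of \citet{Ma}. Put $s_j=\sum_{i\le j}(1+w_i)/2$ and, for $\vartheta\in[0,1)$,
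\[
u_j^\vartheta=2\big(\lfloor\vartheta+s_j\rfloor-\lfloor\vartheta+s_{j-1}\rfloor\big)-1\in\{-1,1\}.
\]
These signs are predictable, $|\sum_{j\le l}u_j^\vartheta|\le k/2+2$, and $\int_0^1u_j^\vartheta d\vartheta=w_j$. By Fubini's theorem there is a nonrandom $\vartheta_n$ with $\sum_j\E u_j^{\vartheta_n}\psi_j\ge\sum_j\E w_j\psi_j$. The array $u_{nj}=u_j^{\vartheta_n}$ is as in (iv). By (\ref{convex}) and Step 1,
\[
\delta_n:=\frac1n\sum_j\E D(\psi_j,\psi_{j-k})\le\frac2n\sum_j\E u_{nj}\psi_j=2\,\E F_nT_n\to0.
\]

If $|a|,|b|\le A$, then $(a-b)^2\le2\cosh^2(A)D(a,b)$. Otherwise $|a-b|\le2(a^2+b^2)/A$. With (\ref{bessel}), this yields
\[
\frac1n\sum_j\E|\psi_j-\psi_{j-k}|\le\sqrt{2\delta_n}\,\cosh A+\frac4A.
\]
Letting $n\to\infty$ and then $A\to\infty$ proves Condition C.\hfill$\Box$

\subsection{Proofs of Theorem \ref{onestep} and Corollary \ref{cor}}\label{sone}

We begin with two observations. First, let $a_n$ and $b_n$ be non-oscillating, with $\|a_n\|_2=O_P(1)$ and $\max_j|b_{nj}|=O_P(1)$. Then $a_nb_n$ is non-oscillating. Indeed, if $\Delta$ denotes the difference at lag $k_n$,
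\[
\|\Delta(a_nb_n)\|_1\le\max_j|b_{nj}|\,\|\Delta a_n\|_1+\|a_n\|_2\big(2\max_j|b_{nj}|\,\|\Delta b_n\|_1\big)^{1/2}.
\]
Second, let $\mathcal C$ be the set of $L^2$-bounded sequences $(F_n)$ of complex variables for which $\psi_{nj}(F_n)$ is non-oscillating. By (\ref{bessel}), $\mathcal C$ is a linear space that is closed for the seminorm $\limsup_n(\E|F_n|^2)^{1/2}$.

Let $\theta(t)=\theta_l$ on $(t_{l-1},t_l]$, where $0=t_0<\dots<t_m=1$ and no interior point $t_l$ is a fixed discontinuity of $L$. For bounded continuous $g$, put
\[
F_{nk}=g(\zeta_n)\exp\Big(i\sum_{j\le k}\theta(j/n)'\xi_{nj}\Big),\qquad\Pi_{nk}=\prod_{j\le k}\varphi_{nj}(\theta(j/n)).
\]
By Assumption \ref{a3}(b), $\Pi_{n,[nt]}$ converges uniformly in probability to
\[
\Pi(t)=\prod_l\Phi_{t\wedge t_l}(\theta_l)/\Phi_{t\wedge t_{l-1}}(\theta_l).
\]
The array $\Pi_{nk}$ is predictable and $|\Pi_{nk}|$ is nonincreasing in $k$. Let $c=|\Pi(1)|/2>0$ and $\tau=\max\{k\le n:|\Pi_{nk}|\ge c\}$. Then $\{\tau\ge k\}\in\F_{n,k-1}$ and $P(\tau=n)\to1$. As in the method of conditional characteristic functions \citep{Ja}, $Q_{nk}=F_{n,k\wedge\tau}/\Pi_{n,k\wedge\tau}$ is a bounded martingale, and $F_{nn}-\Pi(1)Q_{nn}\to0$ in $L^2$. Conditioning first on $\F_{nj}$ gives
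\begin{equation}\label{coef}
\psi_{nj}(Q_{nn})=b_{nj}\,\gamma_{nj}(\theta(j/n)),\qquad b_{nj}=I(j\le\tau)\,F_{n,j-1}/\Pi_{nj}.
\end{equation}
The function $b_n$ is bounded and converges in distribution in $L^1[0,1]$, so it is non-oscillating. The conditional Cauchy--Schwarz inequality gives $|\gamma_{nj}|^2\le n(1-|\varphi_{nj}|^2)$, whence
\[
\frac1n\sum_j|\gamma_{nj}(\theta(j/n))|^2\le-2\log|\Pi_{nn}|=O_P(1).
\]

Suppose that $\gamma_{nj}(\theta)$ is non-oscillating for every $\theta$. By the first observation, so is (\ref{coef}), and hence $(F_{nn})\in\mathcal C$. The limits $g(\zeta)\exp(i\int_0^1\theta'dL)$ of the $F_{nn}$ span a dense subspace of $L^2(\sigma(L,\zeta))$, and $f(B,X)$ belongs to this $L^2$ space. By joint convergence and boundedness, $(f(B_n,X_n))$ is a limit, for the seminorm, of linear combinations of the sequences $(F_{nn})$. This proves Condition C.

Conversely, assume Condition C and let $L$ be a function of $(B,X)$. Take $g=1$ and a constant $\theta$. Approximating $e^{i\theta'L_1}$ by bounded continuous functions of $(B,X)$ shows that $(F_{nn})\in\mathcal C$, so (\ref{coef}) is non-oscillating. On $\{\tau=n\}$, $\gamma_{nj}(\theta)$ is the product of (\ref{coef}) and the bounded non-oscillating array $\Pi_{nj}/F_{n,j-1}$. The first observation and (\ref{bessel}) complete the proof of Theorem \ref{onestep}.

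In Corollary \ref{cor}(a), $\varphi_{nj}=\varphi_n$ and $\gamma_{nj}$ are nonrandom and do not depend on $j$. The limit of $\varphi_n^n$ is an infinitely divisible characteristic function $e^\kappa$, and $n\log\varphi_n\to\kappa$. So Assumption \ref{a3}(b) holds with $\Phi_t=e^{t\kappa}$, and Theorem \ref{onestep} applies.

In Corollary \ref{cor}(b), $e_n:=\sum_j\E\big(|\xi_{nj}|^2(1\wedge|\xi_{nj}|)\mid\F_{n,j-1}\big)\to_P0$. Taylor's formula and the conditional Cauchy--Schwarz inequality give, for a constant $C_\theta$,
\[
\sum_j\Big|\varphi_{nj}(\theta)-1+\tfrac12\E\big((\theta'\xi_{nj})^2\mid\F_{n,j-1}\big)\Big|\le C_\theta e_n,\qquad\frac1n\sum_j|\gamma_{nj}(\theta)-i\theta'\rho_{nj}|^2\le C_\theta e_n.
\]
The Lindeberg condition also gives $\max_j|\varphi_{nj}(\theta)-1|\to_P0$. Taking logarithms, the first bound yields Assumption \ref{a3}(b) with $\Phi_t(\theta)=e^{-t\theta'\Sigma\theta/2}$. By the second, all the arrays $\gamma_{nj}(\theta)$ are non-oscillating exactly when $\rho_{nj}$ is.\hfill$\Box$

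\subsection{Proof of Theorem \ref{prp}}\label{sprp}

(a) By Lemma \ref{lim}, it suffices to verify (\ref{key}) under {\bf R}. Under (P1), write $F=\E(F\mid\mathcal H_0)+\int_0^1\phi'dU$. This is also a stochastic integral in $\G$, and (\ref{key}) follows from $\langle M,U\rangle=0$.

Under (P2), use the bounded martingales $Q_{nk}$ of Section \ref{sone}. By the limiting argument in the proof of Lemma \ref{lim}(b),
\[
Q_t=g(\zeta)\exp\Big(i\int_0^t\theta'dL\Big)\Big/\Pi(t)
\]
is a bounded $\G$-martingale. Constant $\theta$ shows that $L=(U,J)$ is a L\'evy process relative to $\G$, with $\Phi_t(\theta)=\E e^{i\theta'L_t}$. Since $M$ is continuous and orthogonal to $U$, and $J$ has no Gaussian component, $[M,L]=0$. It\^o's formula gives $[M,Q]=0$. So $MQ$ is a martingale, and (\ref{key}) holds for $F=Q_1$. These variables span a dense subspace of $L^2(\sigma(U,X))$.

(b) We change the measure by an orthogonal martingale, following \citet{JY}. The representable variables form a closed subspace of $L^2(\mathcal H_1)$, so some bounded $F$ is not representable. In the orthogonal decomposition
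\[
\E(F\mid\mathcal H_t)=\E(F\mid\mathcal H_0)+\int_0^t\phi'dU+N_t,
\]
the martingale $N$ is nonzero, $N_0=0$ and $\langle N,U\rangle=0$. Its jumps are bounded because $U$ is continuous. After stopping and scaling, we may assume $|N|\le1/4$. By right continuity at zero, there is $s\in(0,1)$ with $\E(N_1-N_s)^2>0$.

Adjoin an independent Brownian motion $W$, and let $\G$ now be the filtration of $(U,X,W)$. The process $1+\sgn(W_s)(N_t-N_{t\wedge s})$ is a $\G$-martingale with values in $[1/2,3/2]$, orthogonal to $U$ and to $W$. Let $P^*$ have its terminal value as density. By Girsanov's theorem, $(U,W)$ remains a standard $\G$-Brownian motion under $P^*$. The density has conditional mean one given $\mathcal H_1$, so the law of $(U,X)$ is unchanged. However,
\[
\E^*[W_1(N_1-N_s)]=\E|W_s|\;\E(N_1-N_s)^2>0.
\]
Thus $W$ is not independent of $(U,X)$ under $P^*$.

Work under $P^*$. Write $U=(B,B_1)$ with $B$ scalar, and put $B^\pm=(B\pm W)/\sqrt2$. Let $m=\lceil n/2\rceil$, and let $\Delta_k$ denote the increment over $[(k-1)/m,k/m]$. Define
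\begin{align*}
\eta_{n,2k-1}&=(\sqrt m\,\Delta_kB^-,\ 0),&\F_{n,2k-1}&=\G_{(k-1)/m}\vee\sigma(\Delta_kB^-),\\
\eta_{n,2k}&=(\sqrt m\,\Delta_kB^+,\ \sqrt n\,\Delta_kB_1),&\F_{n,2k}&=\G_{k/m},
\end{align*}
and $x_{n,j+1}=X_{\lfloor j/2\rfloor/m}$. Each $\eta_{nj}$ is independent of $\F_{n,j-1}$ and has independent centred coordinates, the first being $N(0,1)$. Moreover,
\[
\ep_{n,2k}+\ep_{n,2k-1}=\sqrt{2m}\,\Delta_kB,\qquad\ep_{n,2k}-\ep_{n,2k-1}=\sqrt{2m}\,\Delta_kW.
\]
With $y_{nj}=(-1)^j\ep_{nj}/\sqrt n$, it follows that $(U_n,X_n,S_n)\to(U,X,W)$ a.s. Assumption \ref{a4} holds with $R=0$ and $V_t=t$. If (\ref{gen}) held, $W$ would be independent of $(U,X)$, which is false.

(c) If the PRP holds, part (a) and Lemma \ref{lind} give statement (ii) of Theorem \ref{main}. By Lemma \ref{lim}(b), $B$ is always a Brownian motion in the filtration of $(B,X)$. So if the PRP fails, part (b) with $d=1$ gives an array for which (ii) fails with $h_{nj}=(-1)^j$.\hfill$\Box$

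\subsection{Proof of Theorem \ref{reg}}

Put $f_{nj}=f(x_{nj},w_j)$, $h_{nj}=\sigma_jf_{nj}$ and $\Lambda_n=n^{-1}\sum_jf_{nj}f_{nj}'$. When $\Lambda_n$ is nonsingular,
\[
\sqrt n(\widehat\beta_n-\beta_0)=\Lambda_n^{-1}\,n^{-1/2}\sum_jh_{nj}\ep_{nj}.
\]
By the ergodic theorem and dominated convergence, the entries of $ff'$, $\sigma f$ and $\sigma^2ff'$ are regular. By Lemma \ref{avg} and (G1), $h$ is admissible, and $\Lambda_n\to_D\Lambda$ jointly with $(B_n,X_n)$. Case (a) follows from Theorem \ref{main}(ii).

In case (b), $U_n\Rightarrow U$ by the invariance principle for stationary ergodic martingale differences. As $\E|\rho_1|^2\le\E|\eta_1|^2$, the entries of $\sigma f\rho'$ are also regular. Hence $R_n=n^{-1}\sum_{j\le n\cdot}h_{nj}\rho_j'\Rightarrow\int_0^\cdot r(X_t)dt$ jointly with $U_n$. Lemma \ref{lind} gives Assumption \ref{a4}(b), and (P1) holds by It\^o's representation theorem. Theorem \ref{prp}(a) finishes the proof.\hfill$\Box$

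\subsection{Proof of Lemma \ref{avg}}\label{s1}

First let $a:[0,1]\times\mathcal X\to[0,1]$ be continuous and fix $z^*\notin\Gamma$. Put $a_{nj}=a(z_{nj})$ and $c_{nj}=G(z^*,u_{nj})-\bar G(z^*)$. Then $a_n$ converges in distribution in $L^1[0,1]$ to $a(Z)$, jointly with $(B_n,X_n)$. By (G1) and (G3), $\sup_t|\int_0^tc_n|\to_P0$. Also,
\[
\sup_t\Big|\int_0^ta_nc_n\Big|\le2p\sup_t\Big|\int_0^tc_n\Big|+A\|a_n-\mathcal A_pa_n\|_1+\int_0^1|c_n|I(|c_n|>A).
\]
The right side vanishes in probability as $n$, $p$ and $A$ tend to infinity in turn. So the conclusion holds for $a(z)G(z^*,y)$, and for finite sums of such functions.

Now choose a compact set $K_0$ that contains all the $z_{nj}$, and the path of $Z$, with probability close to one. Let $\chi$ be continuous with values in $[0,1]$ and zero near $\Gamma$, and put $K=K_0\cap\operatorname{supp}\chi$. Take finitely many $z_l\in K$ and continuous $\pi_l\ge0$, supported within distance $\delta$ of $z_l$, such that $\sum_l\pi_l\le1$ with equality on $K$. Define $G^*(z,y)=\chi(z)\sum_l\pi_l(z)G(z_l,y)$. For $z\in K_0$,
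\[
|G(z,y)-G^*(z,y)|\le\omega_K(\delta,y)+(1-\chi(z))\sup_{K_0}|G(\cdot,y)|.
\]
Evaluate at $(z_{nj},u_{nj})$, average over $j$ and take expectations on the right. By (G1) and (G2),
\[
\bar\omega(\delta):=\limsup_n\frac1n\sum_j\E\,\omega_K(\delta,u_{nj})\to0\quad\text{as }\delta\to0.
\]
By (G1), the second term is asymptotically small once $\E\int_0^1(1-\chi(Z_t))dt$ is small. This can be arranged because $Z$ spends zero time in the closed set $\Gamma$.

Since (G3) also holds in $L^1$, $\bar G$ is bounded on $K_0\setminus\Gamma$ and has modulus of continuity at most $\bar\omega$ on $K$. In particular it is continuous off $\Gamma$, and the same estimate applies to $\int_0^1|\bar G-\bar G^*|(Z_t)dt$. Choosing $K_0$, $\chi$ and $\delta$ in that order reduces the lemma to $G^*$, which was treated above.\hfill$\Box$

\subsection{Proof of Lemma \ref{lind}}

Only Assumption \ref{a4}(b) needs proof. Since $B_n(1)\to_DN(0,1)$ and $\E B_n(1)^2=1$, the variables $B_n(1)^2$ are uniformly integrable. Split $B_n(1)$ into a bounded part and a part that is uniformly small in $L^2$, and consider the martingales they generate. The quadratic variation of the first is bounded in $L^2$ by Burkholder's inequality, and that of the second is small in $L^1$. Hence $n^{-1}\sum_j\ep_{nj}^2$ is uniformly integrable.

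As $B$ is continuous, $\max_j|\ep_{nj}|/\sqrt n\to_P0$. It follows that $n^{-1}\sum_j\E\,\ep_{nj}^2I(|\ep_{nj}|>\delta\sqrt n)\to0$ for all $\delta>0$. The sum in Assumption \ref{a4}(b) is at most
\[
\frac1n\sum_j|h_{nj}|^2I(|h_{nj}|>A)+\frac{A^2}n\sum_j\E\big(\ep_{nj}^2I(|\ep_{nj}|>\delta\sqrt n/A)\mid\F_{n,j-1}\big),
\]
and (\ref{ui}) completes the proof.\hfill$\Box$

\subsection{Proof of Lemma \ref{lim}}\label{s3}

We start with (b). Locally square integrable martingales starting at zero are tight if the traces of their predictable quadratic variations are tight with continuous limits \citep[Theorem VI.4.13]{JS}. So $S_n$ is tight. Under {\bf R}, Assumption \ref{a4}(b) holds in mean, and therefore $S$ is continuous.

Split $y_{nj}$ into the conditionally centred versions of $y_{nj}I(|y_{nj}|\le1)$ and $y_{nj}I(|y_{nj}|>1)$. The first martingale has bounded increments and bounded conditional variance, hence bounded fourth moments \citep[Theorem 2.11]{HH}. The second tends to zero in $L^2$. Thus $|S_n(t)|^2$ is uniformly integrable. The total variation of $R_n$ is at most
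\begin{equation}\label{var}
\big(\tr V_n(1)\big)^{1/2}\Big(\frac1n\sum_j\E(|\eta_{nj}|^2\mid\F_{n,j-1})\Big)^{1/2},
\end{equation}
so $R_n(t)$, like $U_n(t)$, is bounded in $L^2$. The martingales $U_n$, $S_n$, $S_nS_n'-V_n$ and $S_nU_n'-R_n$ are therefore uniformly integrable in $n$.

Multiply their increments over $(s,t]$ by variables $Y_n$ as in (\ref{dual}), take expectations and pass to the limit. A monotone class argument and right continuity show that $U$, $S$, $SS'-V$ and $SU'-R$ are $\G$-martingales. The quadratic variation of $U$ is $tI$, so it is a $\G$-Brownian motion. Since $R$ and $V$ are continuous and of finite variation, $\langle S\rangle=V$ and $\langle S,U\rangle=R$. The remaining claims of (b) are the Kunita--Watanabe decomposition of $S$ with respect to $U$. We may take $r$ to be the left derivative of $R$. Then $\int r\,dU$ is a function of $(U,R)$, hence of $(U,X)$, and this function is the same for all limit points.

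For (c), (\ref{key}) says that $M$ is a martingale for $\G_t\vee\sigma(U,X)$. Its quadratic variation is unchanged by this enlargement, is bounded, and is measurable with respect to $\sigma(U,X)$. For $a\in\R^q$, the process $\exp(ia'M_t+\frac12a'\langle M\rangle_ta)$ is thus a bounded martingale in the enlarged filtration, and
\[
\E\big[e^{ia'(M_t-M_s)}\mid\G_s\vee\sigma(U,X)\big]=\exp\big(-\tfrac12a'(\langle M\rangle_t-\langle M\rangle_s)a\big).
\]
Every limit point therefore has the law stated in (\ref{gen}).

For (a), the factor $\chi_K(\tr V_n(j/n))$ is predictable, lies in $[0,1]$, and vanishes once $\tr V_n(j/n)\ge K+1$. This gives {\bf R} and preserves Assumption \ref{a4}(b) and (\ref{ui}). The new brackets are $\int\chi_K(\tr V_n)dR_n$ and $\int\chi_K^2(\tr V_n)dV_n$. The integrators have total variation $O_P(1)$, by (\ref{var}), and $V$ is continuous. Approximation by Riemann sums shows that these brackets converge, jointly with $(U_n,X_n)$, to $\int\chi_K(\tr V)dR$ and $\int\chi_K^2(\tr V)dV$. So Assumption \ref{a4}(c) and (\ref{adm}) are preserved as well.

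On the event $\{\tr V_1\le K\}\in\sigma(U,X)$, the new limits equal $R$ and $V$. Applying (b) for each $K$ shows that $R$ is absolutely continuous and that $V-\int rr'$ is nondecreasing. The argument above that $U$ is a Brownian motion in the filtration of $(U,X,R,V)$ does not use {\bf R}. Hence the limit in (\ref{gen}) is well defined, and on this event its conditional law given $(U,X)$ is that of the truncated limit. Finally, $S_n$ is unchanged on $\{\tr V_n(1)\le K\}$. Both events have probability tending to one as $K\to\infty$, uniformly in $n$, which proves (a).\hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Bender and Parczewski(2018)]{BP} Bender, C. and Parczewski, P. (2018). Discretizing Malliavin calculus. \emph{Stochastic Process. Appl.} 128, 2489--2537.

\bibitem[Briand et~al.(2002)]{BDM} Briand, P., Delyon, B. and M\'emin, J. (2002). On the robustness of backward stochastic differential equations. \emph{Stochastic Process. Appl.} 97, 229--253.

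\bibitem[Brutsche(2026)]{Br} Brutsche, J. (2026). Stable convergence of partial sum processes towards discontinuous limits. arXiv:2608.12740.

\bibitem[Caner and Hansen(2001)]{CH} Caner, M. and Hansen, B. E. (2001). Threshold autoregression with a unit root. \emph{Econometrica} 69, 1555--1596.

\bibitem[Engelbert and Peskir(2014)]{EP} Engelbert, H.-J. and Peskir, G. (2014). Stochastic differential equations for sticky Brownian motion. \emph{Stochastics} 86, 993--1021.

\bibitem[Hall and Heyde(1980)]{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Jacod(1997)]{J97} Jacod, J. (1997). On continuous conditional Gaussian martingales and stable convergence in law. \emph{S\'eminaire de Probabilit\'es XXXI}, 232--246.

\bibitem[Jacod and Shiryaev(2003)]{JS} Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

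\bibitem[Jacod and Yor(1977)]{JY} Jacod, J. and Yor, M. (1977). \'Etude des solutions extr\'emales et repr\'esentation int\'egrale des solutions pour certains probl\`emes de martingales. \emph{Z. Wahrsch. Verw. Gebiete} 38, 83--125.

\bibitem[Jakubowski(1986)]{Ja} Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. \emph{Ann. Probab.} 14, 902--915.

\bibitem[Kurtz and Protter(1991)]{KP} Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.} 19, 1035--1070.

\bibitem[Madow(1949)]{Ma} Madow, W. G. (1949). On the theory of systematic sampling, II. \emph{Ann. Math. Statist.} 20, 333--354.

\bibitem[Papapantoleon et~al.(2019)]{PPS} Papapantoleon, A., Possama\"{\i}, D. and Saplaouras, A. (2019). Stability results for martingale representations: the general case. \emph{Trans. Amer. Math. Soc.} 372, 5891--5946.

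\bibitem[R\'emillard and Vaillancourt(2023)]{RV} R\'emillard, B. and Vaillancourt, J. (2023). Central limit theorems for martingales-I: continuous limits. arXiv:2301.07267.

\bibitem[Resnick and Greenwood(1979)]{RG} Resnick, S. and Greenwood, P. (1979). A bivariate stable characterization and domains of attraction. \emph{J. Multivariate Anal.} 9, 206--221.

\bibitem[Vostrikova and Yor(2000)]{VY} Vostrikova, L. and Yor, M. (2000). Some invariance properties (of the laws) of Ocone's martingales. \emph{S\'eminaire de Probabilit\'es XXXIV}, 417--431.

\bibitem[Wang(2014)]{W14} Wang, Q. (2014). Martingale limit theorem revisited and nonlinear cointegration. \emph{Econometric Theory} 30, 509--535.

\bibitem[Wang(2026)]{W26} Wang, Q. (2026). Limit theorems for a class of martingale arrays with applications in nonlinear cointegrating regression. arXiv:2608.10322.

\bibitem[Warren(1997)]{Wa97} Warren, J. (1997). Branching processes, the Ray--Knight theorem, and sticky Brownian motion. \emph{S\'eminaire de Probabilit\'es XXXI}, 1--15.

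\bibitem[Warren(1999)]{Wa99} Warren, J. (1999). On the joining of sticky Brownian motion. \emph{S\'eminaire de Probabilit\'es XXXIII}, 257--266.

\end{thebibliography}

\end{document}
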